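# AMP Chain Graphs: Most Informative Separators and the Efficiency of Independence Tests

Claude

*Autonomous unpublished manuscript*

**Abstract.** Two non-adjacent vertices of an Andersson–Madigan–Perlman chain graph (AMP CG) may have many separators, and each gives a valid test for the absence of an edge between them. We ask which separator best reveals the edge when it is in fact present. Comparing tests by conditional mutual information, we show that every separator is dominated by a member of an explicit family, simultaneously for all Gaussian and all positive discrete distributions. For an undirected edge, the family is indexed by the minimal separators within the chain component, and no member can be spared. For both types of edge, we characterize when one separator is always best, and we show that the optimum for a given distribution is NP-hard to approximate. We then compare the best separator with the likelihood ratio test of the whole Gaussian model. For an undirected edge, the worst-case loss is *exactly the number of those minimal separators* if they are all complete, and it is *infinite* otherwise. For a directed edge, we give a condition that bounds the loss, and prove it necessary when the parents of the component are pairwise adjacent.

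**Keywords:** AMP chain graph, minimal separator, conditional independence test, conditional mutual information, admissibility, structural learning.

## 1. Introduction

A probabilistic graphical model turns the separations of a graph into conditional independence statements. These statements can be tested, so the graph can be checked against data or learned from data.

Chain graphs allow both directed and undirected edges. They can be read according to Lauritzen and Wermuth (1989), according to Cox and Wermuth (1993), or according to Andersson, Madigan and Perlman (2001). We use the last of these readings. In the Gaussian case it describes a system of regressions whose errors follow an undirected graphical model. Bayesian networks and Markov networks are special cases.

Javidian, Valtorta and Jamshidi (2020) study minimal separators in AMP CGs, and learning algorithms that look for separators locally. One of their motivations is statistical: small conditioning sets should give more reliable and more powerful tests. However, the conditioning set also determines how much dependence there is to detect. Suppose that a proposed graph is correct except for one omitted edge. *Which separator of its endpoints exposes the omission best, and how good is that test?*

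Our contributions are as follows.

1. We define a family of *canonical* separators and prove that every separator is dominated by one of them. For an undirected edge, a canonical separator consists of a minimal separator within the chain component, its parents, and the parents of the two endpoints (Section 3.1).
2. We find all admissible separators for an undirected edge. For both types of edge, we decide graphically whether one separator dominates all others (Section 3.2).
3. We prove that the best value for given Gaussian parameters is NP-hard to approximate, even within exponential factors (Section 3.3).
4. We determine the exact worst-case loss of the best separator against the likelihood ratio test for an undirected edge, and we give a criterion for bounded loss for a directed edge (Section 4).

## 2. Basic Definitions and Concepts

A *chain graph* $G$ on a finite set $V$ has *lines* $a-b$ and *arrows* $a\to b$, at most one edge per pair, and no partially directed cycle. Its *chain components* are the connected components formed by its lines. For $A$ within one component, $pa(A)$ is the set of parents of vertices of $A$, and $ne(A)$ is the set of vertices outside $A$ joined to $A$ by a line. For any $A$, the set $An(A)$ consists of $A$ and its ancestors along arrows. A set is *complete* if its vertices are pairwise adjacent. We omit braces around single vertices.

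**Definition 1 (Separation).** Let $A,B,Z$ be disjoint and let $W=An(A\cup B\cup Z)$. Take the arrows between vertices of $W$, and all vertices and lines of the components meeting $W$. In this graph, join $a$ and $b$ whenever $a\to c\leftarrow b$, $a\to c-b$ or $a\to c-d\leftarrow b$ occurs, and then forget all directions. The set $Z$ *separates* $A$ from $B$ in $G$ if it does so in the resulting *augmented graph*.

All distributions below are either strictly positive on a finite product space, or centered nonsingular Gaussian. A distribution is *Markov* to $G$ if every separation is a conditional independence. Its density then has the following properties (Andersson et al., 2001, Theorem 2), where $\sigma$ ranges over chain components.

- **(M1)** $p(x)=\prod_\sigma p(x_\sigma\mid x_{pa(\sigma)})$.
- **(M2)** $p(x_\sigma\mid x_{pa(\sigma)})$ is Markov to the undirected graph on $\sigma$.
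- **(M3)** $p(x_D\mid x_{pa(\sigma)})=p(x_D\mid x_{pa(D)})$ for every $D\subseteq\sigma$.

The set $\mathcal N(G)$ of Gaussian Markov distributions consists of the laws of $X=\Gamma X+\varepsilon$, where $\Gamma_{ba}=0$ unless $a\to b$, and the concentration matrix of $\varepsilon$ has nonzero off-diagonal entries only on lines (Andersson et al., 2001). Some member of $\mathcal N(G)$ is *faithful*, meaning that its only independences are the separations of $G$ (Levitz et al., 2001, Theorem 6.1).

We write $h$ for entropy, $I$ for mutual information and $\mathrm{KL}$ for Kullback–Leibler divergence. We use the standard inequality

$$\mathrm{KL}(P\|Q)\ge I_P(A;B\mid Z)\quad\text{if }Q\text{ makes }A\text{ and }B\text{ independent given }Z.\tag{1}$$

**Setting.** Fix non-adjacent vertices $u,v$ of $G$. Let $e$ be the line $u-v$ or the arrow $v\to u$, and assume that $G^+=G+e$ is a chain graph. We use the following notation.

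- $\tau$ is the chain component of $u$ in $G^+$, and $n=|\tau|$.
- $\Pi$ is the set of parents of $\tau$ in $G^+$.
- $T$ is the undirected graph induced by $G$ on $\tau$. It does not contain $e$.

The symbols $pa$ and $ne$ refer to $G$. Unless stated otherwise, a *separator* separates $u$ from $v$ in $G$.

**Definition 2 (Dominance).** For $P$ Markov to $G^+$, the *information* of a separator $Z$ is $J(Z)=I_P(u;v\mid Z)$. A separator $Z'$ *dominates* $Z$ if $J(Z')\ge J(Z)$ for every such $P$. Separators that dominate each other are *equivalent*. A separator is *admissible* if only equivalent separators dominate it, and *dominant* if it dominates all separators.

The likelihood ratio statistic for $u\perp\!\!\!\perp v\mid Z$, divided by twice the sample size, converges to $J(Z)$. In the Gaussian case $J(Z)=-\frac12\log(1-\rho^2)$, where $\rho$ is the partial correlation.

**Definition 3 (Screens and canonical separators).**

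(a) If $e$ is a line, a *screen* is a minimal set $S$ separating $u$ from $v$ in $T$. Its *canonical separator* is $Z_S=S\cup pa(S\cup\{u,v\})$.

(b) If $e$ is an arrow, call $R$ *feasible* if $pa(u)\subseteq R\subseteq\Pi\setminus v$. Put
$$D(R)=\{w\in\tau\setminus u: pa(w)\subseteq R\},$$
and let $C(R)$ be the component of $u$ in $T-D(R)$. The *screens* are the sets $S(R)=ne(C(R))$. The *canonical separator* of a screen $S$ is $Z_S=S\cup pa(S\cup u)$.

In case (a), let $A_S$ and $B_S$ be the components of $u$ and $v$ in $T-S$. Minimality gives $S=ne(A_S)=ne(B_S)$. A screen that avoids $A_S\cup B_S$ must therefore contain $S$, so

$$\text{every screen other than }S\text{ meets }A_S\cup B_S.\tag{2}$$

In case (b),

$$S(R')=S(R)\quad\text{whenever}\quad pa(S(R)\cup u)\subseteq R'\subseteq R,\tag{3}$$

because then $S(R)\subseteq D(R')\subseteq D(R)$.

**Example 1.** Let $G$ be $v\to p\to s-u$ and let $e$ be $v\to u$. The screens are $\emptyset$ and $\{s\}$, so the canonical separators are $\emptyset$ and $\{s,p\}$. The separator $\{p\}$ is not canonical.

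## 3. Finding the Best Separators in AMP Chain Graphs

We consider three problems.

**Problem 1 (complete class).** Find a family of separators such that every separator is dominated by a member of the family.

**Problem 2 (dominant separator).** Decide from the graph whether a dominant separator exists, and find it if so.

**Problem 3 (best separator).** Given the distribution, maximize $J(Z)$ over all separators.

### 3.1 Main Theorem: A Complete Class of Separators

We first evaluate canonical separators in the Gaussian case. Let $K$ be the concentration matrix of $\varepsilon_\tau$. Put $\theta=K_{uv}$ if $e$ is a line, and $\theta=\Gamma_{uv}$ if $e$ is an arrow. For $w\in C\subseteq\tau$, write

$$\kappa_w(C)=\min\{x^\top Kx: x_w=1,\ x=0\text{ outside }C\}=1/\operatorname{Var}(\varepsilon_w\mid\varepsilon_{\tau\setminus C}).$$

**Proposition 4.** *For every screen $S$, the set $Z_S$ is a separator. For $P\in\mathcal N(G^+)$,*

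$$J(Z_S)=-\tfrac12\log\Big(1-\frac{\theta^2}{\kappa_u(A_S)\,\kappa_v(B_S)}\Big)\quad\text{if }e\text{ is a line},\tag{4}$$

$$J(Z_S)=\tfrac12\log\Big(1+\theta^2\,\frac{\operatorname{Var}(X_v\mid X_{pa(S\cup u)})}{\operatorname{Var}(\varepsilon_u\mid\varepsilon_S)}\Big)\quad\text{if }e\text{ is an arrow}.\tag{5}$$

**Proof.** Conditioning on $Z_S$ amounts to conditioning on $\varepsilon_S$ and on the parents included in $Z_S$. Moreover, $\varepsilon_\tau$ is independent of $X_\Pi$.

For a line, the conditional covariance of $(X_u,X_v)$ is thus that of $(\varepsilon_u,\varepsilon_v)$ given $\varepsilon_S$. Apart from the entry $\theta$, the matrix $K_{\tau\setminus S}$ is block diagonal over the components of $T-S$. Its Schur complement on $\{u,v\}$ has diagonal entries $\kappa_u(A_S),\kappa_v(B_S)$ and off-diagonal entry $\theta$. This gives (4).

For an arrow, $X_u$ equals a known quantity plus $\theta X_v+\varepsilon_u$, and these two terms are conditionally independent. This gives (5).

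Both expressions vanish on $\mathcal N(G)$, where $\theta=0$. Since $\mathcal N(G)$ has a faithful member, $Z_S$ is a separator. ∎

The next two propositions do not assume normality.

**Proposition 5.** *Let $e$ be a line. Let $S$ separate $A\ni u$ from $B\ni v$ in $T$, and define $Z_S$ as above even if $S$ is not minimal. Then $I(A;B\mid S\cup\Pi)=J(Z_S)$. Moreover, $J(Z_{S'})\le J(Z_S)$ whenever $S\subseteq S'\subseteq\tau\setminus\{u,v\}$.*

**Proof.** In $T+e$, every path from $A$ to $B$ that avoids $S$ uses $e$. Hence $S\cup u$ separates $A\setminus u$ from $B$, and $S\cup v$ separates $u$ from $B\setminus v$. By (M2) and the chain rule, $I(A;B\mid S\cup\Pi)=I(u;v\mid S\cup\Pi)$. This equals $J(Z_S)$ by (M3).

For the second claim, let $C$ be the component of $u$ in $T-S$. Take $A=u\cup(S'\cap C)$ and $B=v\cup(S'\setminus(S\cup C))$. The chain rule gives $I(u;v\mid S'\cup\Pi)\le I(A;B\mid S\cup\Pi)$. ∎

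**Proposition 6.** *Let $e$ be an arrow and let $R$ be feasible. Put $S=S(R)$ and $R'=pa(S\cup u)$. For every $D\subseteq D(R)$,*
$$I(D\cup u;v\mid R)\le I(S\cup u;v\mid R')=J(Z_S).$$
*This needs only (M2) and (M3) for $p(x_\tau\mid x_\Pi)$, whatever the law of $X_\Pi$.*

**Proof.** We may enlarge $D$ to $D(R)$. By (M3), $I(D;v\mid R)=I(S;v\mid R')=0$. So the two sides equal $I(u;v\mid D\cup R)$ and $I(u;v\mid S\cup R')=J(Z_S)$.

The set $S$ separates $u$ from $D\setminus S$ in $T$. By (M2) and (M3), the law of $X_u$ given $X_{D\cup\Pi}$ therefore depends only on $X_{S\cup R'\cup v}$. Thus $h(u\mid D\cup R\cup v)=h(u\mid S\cup R'\cup v)$. Subtract this from $h(u\mid D\cup R)\le h(u\mid S\cup R')$. ∎

An arbitrary separator may contain descendants of $\tau$, or vertices of $\tau$ without their parents. The main theorem shows that neither ever helps.

**Theorem 7.** *Every separator $Z$ is dominated by a canonical separator $Z_S$. The screen $S$ can be computed from $G$, $e$ and $Z$ in polynomial time.*

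**Proof.** Let $W=An(Z\cup\{u,v\})$ and let $H$ be the augmented graph of Definition 1, formed from $G$. Let $U$ be the component of $u$ in $H-Z$, and let $Y$ be the rest of $H-Z$. Then $v\in Y$.

For a vertex $w$ of $H$, put $fa(w)=w\cup pa(w)$ if $w\in W$, and $fa(w)=\{w\}$ otherwise. By the augmentation rules, $fa(w)$ is complete in $H$. So is $fa(w)\cup fa(w')$ for every line $w-w'$ of $G$.

Partition each component $\sigma$ of $G^+$ that meets $W$ into three classes, according to whether $fa(w)$ meets $U$, meets $Y$, or lies in $Z$. By completeness, the classes are disjoint, and no line of $G$ joins the first two. Let $A_\sigma,B_\sigma,S_\sigma$ be their respective intersections with $W$. The third class already lies in $W$, so $S_\sigma$ separates $A_\sigma$ from $B_\sigma$ in the graph induced by $G$ on $\sigma$. Define

$$q(x_W)=\prod_\sigma p\big(x_{A_\sigma}\mid x_{S_\sigma},x_{pa(A_\sigma\cup S_\sigma)}\big)\;p\big(x_{B_\sigma\cup S_\sigma}\mid x_{pa(B_\sigma\cup S_\sigma)}\big).$$

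This is a density, because the term for $\sigma$ is a conditional density of $\sigma\cap W$ given variables in earlier components. Factors of the first kind involve only $U\cup Z$, and factors of the second kind only $Y\cup Z$. So $q$ makes $u$ and $v$ independent given $Z$, and (1) gives $J(Z)\le\mathrm{KL}(p_W\|q)$.

The set $W$ is closed under parents in $G^+$. Marginalizing the components from last to first with (M1) and (M3) expresses $p_W$ as the product of the conditional densities of the sets $\sigma\cap W$ given their parents in $G^+$. For $\sigma\ne\tau$, (M2) and (M3) show that this factor equals the term for $\sigma$ in $q$. Only $\tau$ therefore contributes to the divergence.

If $e$ is a line, then $u\in A_\tau$ and $v\in B_\tau$, and the divergence is $I(A_\tau;B_\tau\mid S_\tau\cup\Pi)$. By Proposition 5, this is at most $J(Z_S)$ for any screen $S\subseteq S_\tau$.

If $e$ is an arrow, then $u\in A_\tau$. The set $R=pa(A_\tau\cup S_\tau)$ is feasible, since it lies in $U\cup Z$. By (M2) and (M3), the factor of $p_W$ for $\tau$ differs from that of $q$ only in that its first part also conditions on $x_v$. The divergence is therefore
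$$I(A_\tau;v\mid S_\tau\cup R)\le I(A_\tau\cup S_\tau;v\mid R).$$
By Proposition 6, this is at most $J(Z_{S(R)})$. ∎

Informally, any proposed test can be replaced by a canonical one, without looking at the data and without losing information. In a directed acyclic graph with a missing arrow, the only canonical separator is $pa(u)$.

### 3.2 Admissible and Dominant Separators

**Theorem 8.** *Let $e$ be a line.*

(a) *For every screen $S$, there is a sequence in $\mathcal N(G^+)$ along which $J(Z_S)$ stays bounded away from zero, while $J(Z_{S'})\to0$ for every other screen $S'$.*

(b) *Up to equivalence, the admissible separators are exactly the canonical ones, and no two of these are equivalent.*

(c) *A dominant separator exists if and only if the common neighbors of $u$ and $v$ in $T$ separate them in $T$.*

**Proof.** (a) Take
$$x^\top Kx=\|x\|^2+x_ux_v+\lambda\sum(x_a-x_b)^2,$$
where the sum is over the lines inside $A_S$ or inside $B_S$. Indicator vectors show that $\kappa_u(A_S),\kappa_v(B_S)\le n$.

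By (2), another screen $S'$ meets one of these sets, say $A_S$. A vector with $x_u=1$ that vanishes on $S'$ falls from 1 to 0 along a path in $A_S$. Hence $\kappa_u(A_{S'})\ge\lambda/n$, while $\kappa_v(B_{S'})\ge1$. Let $\lambda\to\infty$ in (4).

(b) By Theorem 7, an admissible separator is equivalent to a canonical one. Conversely, suppose that $Z$ dominates $Z_S$. Some $Z_{S'}$ dominates $Z$, and (a) forces $S'=S$.

(c) By Theorem 7 and (b), a dominant separator exists exactly when there is only one screen. Every screen contains $ne(u)\cap ne(v)$, and each of $ne(u)$ and $ne(v)$ contains a screen. The claim follows. ∎

**Example 2.** Let $G$ be the undirected path $u-w_1-\cdots-w_5-v$, and let $e$ be a line. Apply Theorem 8(a) to $S=\{w_3\}$. By Proposition 5, the information of *every* other separator tends to zero.

Yet $w_3$ is at distance three from both endpoints. The PC-like algorithm (Peña, 2012) conditions within distance two, so it does not use $w_3$ once the rest of the skeleton is correct. Conditioning on all other variables, which is one way to start the LCD-AMP algorithm of Javidian et al. (2020), uses the least informative separator of this graph.

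**Theorem 9.** *Let $e$ be an arrow. Put $S^*=S(\Pi\setminus v)$ and $R^*=pa(S^*\cup u)$.*

(a) *A dominant separator exists if and only if $pa(u)$ separates $v$ from $R^*\setminus pa(u)$ in $G$. In that case $Z_{S^*}$ is dominant.*

(b) *If $\Pi$ is complete, the canonical separators are admissible and pairwise inequivalent.*

**Proof.** Suppose that $\varepsilon_\tau$ is faithful to $T$. We claim that

$$\operatorname{Var}(\varepsilon_u\mid\varepsilon_{S(R)})<\operatorname{Var}(\varepsilon_u\mid\varepsilon_{S'})\quad\text{if }S'\subseteq D(R)\text{ and }S(R)\not\subseteq S'.\tag{6}$$

Indeed, the left side equals $\operatorname{Var}(\varepsilon_u\mid\varepsilon_{S(R)\cup S'})$. A vertex of $S(R)\setminus S'$ is joined to $u$ through $C(R)$, which avoids $S'$, so faithfulness makes the inequality strict.

(a) *Necessity.* By Theorem 7 we may assume that some $Z_S$ is dominant. Take $\theta=1$, independent variables on $\Pi$, and $\varepsilon_\tau$ faithful to $T$. Then (5) and (6) force $S^*\subseteq S$.

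Next let $K$ be the identity, and give $X_\Pi$ its law under a Gaussian distribution faithful to $G$. Comparing $S$ with the screen $S(pa(u))$ in (5) yields
$$\operatorname{Var}(X_v\mid X_{R^*})\ge\operatorname{Var}(X_v\mid X_{pa(S\cup u)})\ge\operatorname{Var}(X_v\mid X_{pa(u)}).$$
Since $pa(u)\subseteq R^*$, equality holds. So $v$ is independent of $R^*\setminus pa(u)$ given $pa(u)$, and faithfulness gives the separation.

*Sufficiency.* The separation also holds in $G^+$, because $An(\Pi)$ avoids $\tau$. Let $P$ be Markov to $G^+$, let $S$ be a screen, and put $R=pa(S\cup u)$. By (M3), $J(Z_S)$ depends only on $p(x_\tau\mid x_\Pi)$ and the law of $X_{R\cup v}$. The same holds for $S^*$ and $R^*$.

Keep $p(x_\tau\mid x_\Pi)$, and change the law of $X_\Pi$ as follows. Draw $X_{R\cup v}$ from $P$. Draw $X_{R^*\setminus R}$ from its conditional law given $X_{R\cap R^*}$. Draw the remaining variables independently.

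Under $P$, the assumed separation makes $v$ independent of $R^*\setminus R$ given $R\cap R^*$. So the law of $X_{R^*\cup v}$ is unchanged, and so are $J(Z_S)$ and $J(Z_{S^*})$. Under the new law $I(R^*\setminus R;v\mid R)=0$. Therefore
$$J(Z_S)=I(S\cup u;v\mid R)\le I(S\cup u;v\mid R\cup R^*)\le J(Z_{S^*}).$$
The last step is Proposition 6, since $S(R\cup R^*)=S^*$ by (3). Theorem 7 completes the argument.

(b) Fix a screen $S$ and put $R=pa(S\cup u)$, so that $S=S(R)$. Since $\Pi$ is complete, $X_\Pi$ may have any Gaussian law. Let the variables in $R\cup v$ be independent standard normal. Let each other variable in $\Pi$ be $X_v$ plus independent noise of variance $\delta$. Take $\theta=1$ and $\varepsilon_\tau$ faithful to $T$.

Consider another screen $S'$, with $R'=pa(S'\cup u)$. If $R'\not\subseteq R$, then $J(Z_{S'})\to0$ as $\delta\to0$. If $R'\subseteq R$, then $S\not\subseteq S'$, since otherwise $R=R'$ and $S=S'$. In this case (6) gives $J(Z_{S'})<J(Z_S)$. So $S$ is the unique best screen for small $\delta$. Conclude as in Theorem 8(b). ∎

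The graph of Example 1 has no dominant separator. If the arrow $v\to p$ is deleted, $\{s,p\}$ becomes dominant. By (5), it can then exceed the only minimal separator, $\emptyset$, by an arbitrary factor.

### 3.3 Complexity Analysis

The criteria in Theorems 8(c) and 9(a) each need one separation query. For a line, the screens can be listed in polynomial time per screen (Shen and Liang, 1997), which solves Problem 3 when there are few of them. The general problem is hard.

**Theorem 10.** *Fix any constant $c$. Given $G$, $e$ and rational parameters of $P\in\mathcal N(G^+)$, it is NP-hard to approximate $\max_ZJ(Z)$ within a factor $2^{|V|^c}$. This holds for lines and for arrows.*

**Proof.** Take a 3-CNF formula whose set $O$ of literal occurrences has size $m$. On vectors indexed by $\{0\}\cup O$, define
$$f(x)=\delta\|x\|^2+\sum_{\text{clauses }C}\Big(x_0-\sum_{o\in C}x_o\Big)^2,\qquad g(y)=\delta\|y\|^2+\sum_{\{o,o'\}\text{ complementary}}(y_0-y_o-y_{o'})^2 .$$
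For $Y\subseteq O$, let $f_Y$ be the minimum of $f$ subject to $x_0=1$ and $x_{O\setminus Y}=0$. Let $g_Y$ be the minimum of $g$ subject to $y_0=1$ and $y_Y=0$. Both are at least $\delta$, so $z(Y)=\delta^2/(f_Yg_Y)$ is at most 1.

If the formula is satisfiable, let $Y$ be the set of true occurrences. Let $x$ indicate one true occurrence per clause, and let $y$ indicate the false occurrences. Both sums vanish, so $z(Y)\ge(m+1)^{-2}$.

If the formula is unsatisfiable, every $Y$ misses a clause or contains a complementary pair. Then $f_Y\ge1$ or $g_Y\ge1$, so $z(Y)\le\delta$.

Now take two complete undirected graphs, on $u\cup\{s_o:o\in O\}$ and on $v\cup\{t_o:o\in O\}$. The vertices $u$ and $v$ carry the index 0.

- *Line.* Add the lines $s_o-t_o$. Let $K$ have the matrices of $f$ and $g$ as diagonal blocks, with $K_{uv}=\delta/2$ as the only entry between them. The screens are the sets $S=\{s_o:o\notin Y\}\cup\{t_o:o\in Y\}$. By (4), $J(Z_S)=-\frac12\log(1-z(Y)/4)$.
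- *Arrow.* Add the arrows $t_o\to s_o$ and put $\theta=\delta$. Let the matrix of $f$ be the *covariance* of $\varepsilon_\tau$, and let that of $g$ be the concentration of $X_\Pi$. The screens are the sets $S=\{s_o:o\in Y\}$. The numerator and denominator in (5) are $1/g_Y$ and $f_Y$, so $J(Z_S)=\frac12\log(1+z(Y))$.

In both cases $z(Y)/8\le J(Z_S)\le z(Y)$. By Theorem 7, the optimum is at least $(m+1)^{-2}/8$ for satisfiable formulas, and at most $\delta$ otherwise. A value of $\delta$ with polynomially many bits gives the required gap. ∎

## 4. Efficiency of the Best Separator

One can also test the whole model $\mathcal N(G)$ against $\mathcal N(G^+)$ by likelihood ratio. The counterpart of $J$ for that test is
$$\Delta(P)=\inf_{Q\in\mathcal N(G)}\mathrm{KL}(P\|Q).$$
By (1), $\Delta(P)\ge J(Z)$ for every separator. We define the worst-case *loss* as
$$\Lambda(G,e)=\sup\Big\{\frac{\Delta(P)}{\max_ZJ(Z)}:P\in\mathcal N(G^+),\ \theta\ne0\Big\}.$$
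The separator may here be chosen with full knowledge of $P$. A large loss is thus a limitation of every test of the form $u\perp\!\!\!\perp v\mid Z$.

### 4.1 Undirected Edges

**Theorem 11.** *Let $e$ be a line, and let $k$ be the number of minimal sets separating $u$ from $v$ in $T$. If all of them are complete, then $\Lambda(G,e)=k$. Otherwise $\Lambda(G,e)=\infty$.*

**Proof.** See Appendix A. ∎

**Example 3.** For the ends of an undirected path with $k$ inner vertices, the loss is $k$. For opposite vertices of a chordless four-cycle, there is only one separator, but the loss is infinite. Joining the other two vertices of the cycle reduces the loss to 1.

### 4.2 Directed Edges

For a feasible set $R$, call the connected components of $C(R)\setminus u$ in $T$ the *branches* of $R$. Write $cp(F)=\bigcap_{w\in F}pa(w)$ for the common parents of $F$. The role of completeness is now played by the following condition.

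> **(∗)** For every feasible $R$ and every branch $F$ of $R$, we have $pa(u)\subseteq cp(F)$ and $cp(F)\not\subseteq R$.

**Theorem 12.** *Let $e$ be an arrow. If (∗) holds, then $\Lambda(G,e)\le|\tau|$. If (∗) fails and $\Pi$ is complete, then $\Lambda(G,e)=\infty$.*

**Proof.** See Appendix A. ∎

**Example 4.** Condition (∗) holds if the parent sets of the vertices of $\tau$ are totally ordered by inclusion. It fails for the graph with edges $v\to p\to u$, $u-w$ and $v\to w$, because the branch $\{w\}$ of $R=\{p\}$ lacks the parent $p$. In that graph $\{p\}$ is dominant, and the loss is still infinite.

## 5. Related Work

### 5.1 Finding Minimal Separators

Algorithms for minimum and minimal separators in directed acyclic graphs go back to Acid and de Campos (1996) and Tian et al. (1998). Javidian et al. (2020) pose the corresponding problems for AMP CGs. These papers compare separators by size or by inclusion. We do not use the reduction to the augmented anterior subgraph in Theorem 6 of the last paper. It fails for $x\to a-y$, where $\emptyset$ separates $x$ from $y$ although they are adjacent after augmentation.

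### 5.2 Choosing a Conditioning Set

The closest work is that of Gerhardus and Runge (2020), who use conditional mutual information as an effect size in causal discovery. They show that always conditioning on parents cannot lower its minimum over conditioning sets, and they make no claim of optimality. Chaudhuri (2014) gives graphical rules for ordering squared partial correlations, with a completeness result for Gaussian trees. Theorems 7–9 identify the maximizers over all separators. They apply to every AMP CG, and to discrete as well as Gaussian data.

Optimal adjustment sets solve a parallel problem for estimating causal effects (Henckel et al., 2022; Rotnitzky and Smucler, 2020). Runge (2021) characterizes their existence under hidden variables. The variance ratio in (5), and the optimality of $pa(u)$ in the directed acyclic case, are familiar from that literature. The gain from conditioning on correlated errors is that of seemingly unrelated regressions (Zellner, 1962).

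### 5.3 Independence Tests and Likelihood Ratios

For two decomposable models that differ by one edge, the likelihood ratio test reduces to one independence test (Frydenberg and Lauritzen, 1989). This corresponds to the value 1 in Theorem 11.

For undirected graphs, Jog and Loh (2015) bound the divergence caused by a missing edge from below by $I(u;v\mid V\setminus\{u,v\})$. When that edge is the only one missing, Proposition 5 shows that this is the weakest of the separator bounds. Theorem 11 determines exactly how tight the strongest one is.

The ordering of minimal separators in Appendix A is classical (Escalante, 1972). Our four-cycle construction is in the spirit of the obstructions to positive definite completion of Grone et al. (1984).

## 6. Conclusion

For a missing line, the best tests condition on a minimal separator within the chain component and on all the relevant parents. Each such minimal separator is the best choice for some distribution. For a missing arrow, a non-minimal separator can be arbitrarily better than every minimal one. In both cases, even the best independence test can fall arbitrarily short of the likelihood ratio test.

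Our comparison concerns one missing edge and large samples. It ignores degrees of freedom, which matter in sparse contingency tables, and our extreme examples use nearly singular distributions. For arrows, we have not determined the exact value of a finite loss. When $\Pi$ is not complete, we have also not characterized admissibility or finiteness of the loss.

## Appendix A. Proofs of Theorems 11 and 12

**Lemma 13.** *Let $e$ be a line, and suppose that all $k$ screens are complete. Put $S_0=\{u\}$ and $S_{k+1}=\{v\}$. The screens can be numbered $S_1,\dots,S_k$ so that the following hold, with $A_j=A_{S_j}$, $B_j=B_{S_j}$ and $M=\bigcup_{i=0}^{k+1}S_i$.*

(a) *If $i<j<l$, then $S_i\subseteq A_j\cup S_j$ and $S_l\subseteq B_j\cup S_j$. In particular, $\{i:w\in S_i\}$ is an interval for each vertex $w$.*

(b) *Each set $S_i\cup S_{i+1}$ is complete.*

(c) *For each component $F$ of $T-M$, the set $ne(F)$ is complete.*

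**Proof.** (a) Let $S,S'$ be distinct screens. Being complete, $S'$ avoids $A_S$ or $B_S$. If it avoids $A_S$, then $A_S\subseteq A_{S'}$. Hence $S=ne(A_S)\subseteq A_{S'}\cup S'$, so $S$ avoids $B_{S'}$ and $B_{S'}\subseteq B_S$. The other case is symmetric. Number the screens by increasing $A_S$. The sets $B_S$ then decrease, and (a) follows.

(b) Suppose that $x\in S_i\setminus S_{i+1}$ and $y\in S_{i+1}\setminus S_i$ are non-adjacent. Put $A_0=B_{k+1}=\emptyset$. The sets $A_i\cup x$ and $B_{i+1}\cup y$ are connected and contain $u$ and $v$ respectively. By (a), they are disjoint and no line joins them. Some screen $S_j$ therefore avoids both, so $x\in A_j$ and $y\in B_j$. By (a), this requires $i<j<i+1$, which is impossible.

(c) Suppose that $x,y\in ne(F)$ are non-adjacent. By (b), some index $j$ lies strictly between their intervals. By (a), $S_j$ separates them. But they are connected through $F$, which avoids $S_j$. ∎

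**Proof of Theorem 11.** Apply the chain rule for divergence to the components of $G^+$. It shows that $Q$ does best by copying all parameters of $P$ other than $K$. Thus $\Delta(P)$ is the divergence from the law of $\varepsilon_\tau$ to $\mathcal N(T)$. By Theorem 7 and (4), $\max_ZJ(Z)$ also depends only on $K$. We may therefore assume that $G=T$.

*Complete screens: upper bound.* We claim that

$$\Delta(P)=\sum_{i=1}^kI\big(S_{i+1}\setminus S_i\,;\,(S_0\cup\dots\cup S_{i-1})\setminus S_i\mid S_i\big).\tag{7}$$

By Lemma 13(a), the two arguments of the $i$th term lie in $B_i$ and $A_i$. Every $Q\in\mathcal N(T)$ makes them independent given $S_i$. The chain rule for divergence along $S_0,S_1,\dots,S_{k+1}$ then shows that $\mathrm{KL}(P\|Q)$ is at least the sum. Equality holds for
$$q=p(x_{S_0\cup S_1})\prod_{i=1}^kp(x_{S_{i+1}\setminus S_i}\mid x_{S_i})\prod_Fp(x_F\mid x_{ne(F)}),$$
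where $F$ ranges over the components of $T-M$. By Lemma 13(b) and (c), all cross terms of $\log q$ lie on lines of $T$. So $q\in\mathcal N(T)$, which proves (7).

By Proposition 5, the $i$th term of (7) is at most $I(A_i;B_i\mid S_i)=J(S_i)$. Hence $\Lambda\le k$.

*Complete screens: lower bound.* Since $\Lambda\ge1$, assume that $k\ge2$. Put $m=k+2$ and
$$g(y)=2\cos(\pi/m)\sum_{i=0}^{k+1}y_i^2-2\sum_{i=0}^ky_iy_{i+1}+2y_0y_{k+1}.$$
Extend $y$ by $y_{i+m}=-y_i$ and diagonalize the shift. The eigenvalues of $g$ are $2\cos(\pi/m)-2\cos((2j+1)\pi/m)$ for $0\le j<m$. So $g$ is positive semidefinite, and its kernel consists of the sinusoids $y_i=a\sin(i\pi/m)+b\cos(i\pi/m)$.

Put $(Lx)_i=\sum_{w\in S_i}x_w$, and define
$$x^\top Kx=g(Lx)+\delta\|x\|^2.$$
By Lemma 13(b), this gives a member of $\mathcal N(T+e)$, with $\theta=1$. Fix $1\le i\le k$ and let $\delta\to0$.

No nonzero sinusoid vanishes at both $i$ and $i+1$. Hence $g$ has a positive minimum subject to $y_0=1$ and $y_i=y_{i+1}=0$. It follows that $\operatorname{Var}(X_u\mid X_{S_i\cup S_{i+1}})=O(1)$.

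On the other hand, some sinusoid $y$ has $y_0=1$ and $y_i=0$. Choose a vertex of $S_j\setminus S_{j+1}$ for each $j<i$, and a vertex of $S_j\setminus S_{j-1}$ for each $j>i$. These exist because distinct screens are incomparable. By the interval property, they avoid $S_i$, and on vectors supported on them the equations $Lx=y$ form two triangular systems with unit diagonal. So some $x$ has $x_u=1$, $x_{S_i}=0$ and $g(Lx)=0$. It follows that $\operatorname{Var}(X_u\mid X_{S_i})\ge1/(\delta\|x\|^2)$.

The $i$th term of (7) is therefore at least
$$I(S_{i+1}\setminus S_i;u\mid S_i)\ge\tfrac12\log(1/\delta)-O(1).$$
Every conditional variance of $X_u$ given other variables lies between $1/K_{uu}$ and $1/\delta$. So $J(Z)\le\frac12\log(1/\delta)+O(1)$ for all $Z$. Hence $\Lambda\ge k$.

*A screen that is not complete.* Let the screen $S$ contain non-adjacent vertices $s,t$, and write $A=A_S$ and $B=B_S$. Choose neighbors $s_A,t_A\in A$ and $s_B,t_B\in B$ of $s$ and $t$. Define
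$$\begin{aligned}x^\top Kx={}&x_s^2+x_t^2-2x_s(x_{s_A}+x_{s_B})-2x_t(x_{t_A}+2x_{t_B})\\&+(2+\delta)x_u^2+6x_ux_v+(5+\delta)x_v^2+\sum_{w\notin A\cup B\cup\{s,t\}}x_w^2+\lambda\sum(x_a-x_b)^2.\end{aligned}$$
The last sum is over the lines inside $A$ or inside $B$. All cross terms lie on $T+e$.

Put $\ell_1=x_s-x_u-x_v$ and $\ell_2=x_t-x_u-2x_v$. On vectors that are constant on $A$ and constant on $B$, the form equals
$$\ell_1^2+\ell_2^2+\delta(x_u^2+x_v^2)+\sum_{w\notin A\cup B\cup\{s,t\}}x_w^2,$$
which is positive definite. These vectors form the kernel of the sum multiplied by $\lambda$. So $K$ is positive definite for all $\lambda\ge\lambda_0(\delta)$.

We have $\theta=3$, $\kappa_u(A)\ge2$ and $\kappa_v(B)\ge5$. By (4), $J(S)\le\frac12\log10$. For any other screen, the argument of Theorem 8(a) shows that one of the two values $\kappa$ in (4) is at least $(\lambda-\lambda_0)/n$. The other is at least the smallest eigenvalue of $K$ at $\lambda_0$. So for each $\delta$ we can fix $\lambda$ such that $\max_ZJ(Z)\le\frac12\log10$.

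Suppose that $\Delta$ stays bounded along a sequence $\delta\to0$. The divergence to a law with concentration $K'$ is $\frac12\sum_j(\nu_j-1-\log\nu_j)$, where the $\nu_j$ are the eigenvalues of $K^{-1}K'$. So there are matrices $K'$ supported on $T$ with $c_1K\preceq K'\preceq c_2K$, for fixed $c_1,c_2>0$.

Restrict their quadratic forms to the vectors that are constant on $A$, constant on $B$, and zero outside $A\cup B\cup\{s,t\}$. In the coordinates $x_u,x_v,x_s,x_t$, the restrictions have no term $x_ux_v$ and no term $x_sx_t$. A subsequence converges to a form lying between $c_1(\ell_1^2+\ell_2^2)$ and $c_2(\ell_1^2+\ell_2^2)$. This limit must be $\alpha\ell_1^2+\beta\ell_2^2+\gamma\ell_1\ell_2$ with $\alpha,\beta>0$. The coefficient of $x_sx_t$ gives $\gamma=0$. The coefficient of $x_ux_v$ is then $2\alpha+4\beta>0$, a contradiction. Hence $\Lambda=\infty$. ∎

**Proof of Theorem 12.** For $R\subseteq\Pi$, let $\mathcal H_R$ be the span of $X_R$, with the covariance inner product. If $Q\in\mathcal N(G)$ has coefficient matrix $\Gamma'$, then under $P$ its residuals are $(X-\Gamma'X)_\tau=\varepsilon_\tau+g$, where

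$$g_u\in\theta X_v+\mathcal H_{pa(u)},\qquad g_w\in\mathcal H_{pa(w)}\quad(w\in\tau\setminus u).\tag{8}$$

Every $g$ satisfying (8) arises from some $\Gamma'$.

*Upper bound.* Assume (∗). We build a forest of subsets of $\tau\setminus u$. Its roots are the branches of $pa(u)$. A node $F$ with $v\in cp(F)$ is a leaf. Otherwise $cp(F)$ is feasible, and the children of $F$ are the branches of $cp(F)$ that lie in $F$.

Let $R_F$ be $pa(u)$ if $F$ is a root, and $cp(F')$ if $F$ is a child of $F'$. Then $F$ is a branch of $R_F$, and $R_F\subseteq cp(F)$. So when $v\notin cp(F)$,

$$ne(F)\subseteq u\cup D(cp(F)).\tag{9}$$

Such a node meets $D(cp(F))$, since otherwise it would be a branch of $cp(F)$, contrary to (∗). Thus every node has a vertex that lies in none of its children, and there are at most $n-1$ nodes. Any two nodes are either nested, or disjoint and non-adjacent.

Give $\mathbb R^\tau$ the inner product $x^\top Ky$. Let $\mathbf 1_u$ be the unit vector at $u$, and let $\pi_F$ be its orthogonal projection onto the vectors supported on $F$. Put
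$$d_0=\mathbf 1_u-\sum_{F\text{ root}}\pi_F,\qquad d_F=\pi_F-\sum_{F'\text{ child of }F}\pi_{F'}.$$
Vectors with disjoint, non-adjacent supports are orthogonal. So $d_0$ is orthogonal to every vector supported on a root, and $d_F$ to every vector supported on a child of $F$. The vectors $d_0,d_F$ are therefore pairwise orthogonal.

We have $\|d_0\|_K^2=\kappa_u(C(pa(u)))$. If $v\notin cp(F)$, we also have

$$\|d_F\|_K^2\le\kappa_u(C(cp(F))).\tag{10}$$

To see this, note that the right side is the squared norm of $\mathbf 1_u-\sum\pi_{F'}$, summed over all branches $F'$ of $cp(F)$. By (9), each such branch is a child of $F$, or is disjoint from $F$ and non-adjacent to it. Projecting this vector onto the vectors supported on $F$ therefore gives $d_F$.

Let $r(R)$ be the residual of $X_v$ after projection onto $\mathcal H_R$. It is zero if $v\in R$. Define $g$ by
$$g/\theta=r(pa(u))\,d_0+\sum_Fr(cp(F))\,d_F=r(pa(u))\,\mathbf 1_u+\sum_F\big(r(cp(F))-r(R_F)\big)\pi_F.$$
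The second expression shows that $g$ satisfies (8), because $r(cp(F))-r(R_F)\in\mathcal H_{cp(F)}$.

Let $\mu$ be the largest variance ratio in (5) over all screens. For feasible $R$, we have $\kappa_u(C(R))=1/\operatorname{Var}(\varepsilon_u\mid\varepsilon_{S(R)})$ and $pa(S(R)\cup u)\subseteq R$. Hence $\kappa_u(C(R))\operatorname{Var}(r(R))\le\mu$. The first expression for $g$, orthogonality and (10) now give $\mathbb E[g^\top Kg]\le n\theta^2\mu$.

Let $Q$ have the coefficients that produce $g$, and concentration $K/\omega$ on $\tau$, where $\omega=1+\theta^2\mu$. Let its other parameters be those of $P$. Then
$$\mathrm{KL}(P\|Q)=\tfrac12\Big(\frac{n+\mathbb E[g^\top Kg]}{\omega}-n+n\log\omega\Big)\le\frac n2\log\omega=n\max_ZJ(Z).$$

*Infinite loss.* Let $\Pi$ be complete, and let $R$ and $F$ violate (∗). We construct distributions indexed by $\alpha\to0$.

Take a spanning tree of $F\cup u$, rooted at $u$, in which $u$ has a single child $w_1$. Let $\varepsilon_u$ have variance 1. Obtain the other errors on the tree by adding independent increments along its edges. The increment has standard deviation $\alpha$ on $u-w_1$, and $\alpha^3$ on the other edges. All remaining errors outside $\Pi$ are independent standard normal. All coefficients of arrows into vertices outside $\Pi$ are zero, except $\theta$.

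Let $X_v$ and $\xi_q$, for $q\in\Pi\setminus v$, be independent standard normal. Put $X_q=X_v+\alpha^2\xi_q$ for $q\in\Pi\setminus(R\cup v)$. The remaining choices depend on how (∗) fails.

- **Case 1:** $cp(F)\subseteq R$. Put $\theta=\alpha$, and $X_q=\xi_q$ for $q\in R$.
- **Case 2:** some $p\in pa(u)$ is not a parent of some $w_0\in F$. Put $\theta=1$, $X_p=X_v+\alpha\xi_p$, and $X_q=\xi_q$ for $q\in R\setminus p$.

A screen that meets $F$ has a parent outside $R\cup v$. For such a screen, the numerator in (5) is at most $\alpha^4$, and the denominator is at least $1/K_{uu}\ge\alpha^2/2$. For a screen that avoids $F$, the denominator is 1, and $\theta^2$ times the numerator is at most $\alpha^2$. Hence $\max_ZJ(Z)=O(\alpha^2)$.

It remains to show that $\Delta$ stays bounded away from zero. Suppose instead that $\mathrm{KL}(P\|Q)\to0$ along a sequence, with $Q\in\mathcal N(G)$. Each $Q$ makes its residuals independent of $X_\Pi$. By (1), for every nonzero $x\in\mathbb R^\tau$,
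$$\mathrm{KL}(P\|Q)\ge I\big(x^\top(\varepsilon_\tau+g);X_\Pi\big)=\tfrac12\log\Big(1+\frac{\operatorname{Var}(x^\top g)}{\operatorname{Var}(x^\top\varepsilon_\tau)}\Big).$$
Consequently, in the covariance norm,
$$\|g_u\|=o(1),\qquad\|g_u-g_w\|=o(\alpha),\qquad\|g_w-g_{w'}\|=o(\alpha^3)\qquad(w,w'\in F).$$

In Case 1, let $b_{wq}$ be the coefficient of $X_q$ in $g_w$. For $q\notin R\cup v$, we have $b_{wq}=\alpha^{-2}\langle g_w,\xi_q\rangle$. We also have $\sum_{q\notin R}b_{wq}=\langle g_w,X_v\rangle$. So for every $q\notin R$, including $v$, the coefficient $b_{wq}$ varies by $o(\alpha)$ as $w$ ranges over $F$. It vanishes for some $w\in F$, because $q\notin cp(F)$. Hence $\langle g_{w_1},X_v\rangle=o(\alpha)$. But $\langle g_u,X_v\rangle=\alpha$ by (8). This contradicts $\|g_u-g_{w_1}\|=o(\alpha)$.

In Case 2, let $b$ be the coefficient of $X_p$ in $g_u$. Then $1+b=\langle g_u,X_v\rangle\to0$, so $b\to-1$. Since $p\notin pa(w_0)$, we have $\langle g_u-g_{w_0},\xi_p\rangle=b\alpha$. This contradicts $\|g_u-g_{w_0}\|=o(\alpha)$. ∎

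## References

- S. Acid and L. M. de Campos. An algorithm for finding minimum d-separating sets in belief networks. *UAI*, 1996.
- S. A. Andersson, D. Madigan and M. D. Perlman. Alternative Markov properties for chain graphs. *Scandinavian Journal of Statistics* 28, 2001.
- S. Chaudhuri. Qualitative inequalities for squared partial correlations of a Gaussian random vector. *Annals of the Institute of Statistical Mathematics* 66, 2014. arXiv:1503.03879.
- D. R. Cox and N. Wermuth. Linear dependencies represented by chain graphs. *Statistical Science* 8, 1993.
- F. Escalante. Schnittverbände in Graphen. *Abhandlungen aus dem Mathematischen Seminar der Universität Hamburg* 38, 1972.
- M. Frydenberg and S. L. Lauritzen. Decomposition of maximum likelihood in mixed graphical interaction models. *Biometrika* 76, 1989.
- A. Gerhardus and J. Runge. High-recall causal discovery for autocorrelated time series with latent confounders. *NeurIPS*, 2020. arXiv:2007.01884.
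- R. Grone, C. R. Johnson, E. M. Sá and H. Wolkowicz. Positive definite completions of partial Hermitian matrices. *Linear Algebra and its Applications* 58, 1984.
- L. Henckel, E. Perković and M. H. Maathuis. Graphical criteria for efficient total effect estimation via adjustment in causal linear models. *Journal of the Royal Statistical Society B* 84, 2022.
- M. A. Javidian, M. Valtorta and P. Jamshidi. AMP chain graphs: Minimal separators and structure learning algorithms. arXiv:2002.10870, 2020.
- V. Jog and P.-L. Loh. On model misspecification and KL separation for Gaussian graphical models. arXiv:1501.02320, 2015.
- S. L. Lauritzen and N. Wermuth. Graphical models for associations between variables, some of which are qualitative and some quantitative. *Annals of Statistics* 17, 1989.
- M. Levitz, M. D. Perlman and D. Madigan. Separation and completeness properties for AMP chain graph Markov models. *Annals of Statistics* 29, 2001.
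- J. M. Peña. Learning AMP chain graphs under faithfulness. *PGM*, 2012.
- A. Rotnitzky and E. Smucler. Efficient adjustment sets for population average causal treatment effect estimation in graphical models. *Journal of Machine Learning Research* 21, 2020.
- J. Runge. Necessary and sufficient graphical conditions for optimal adjustment sets in causal graphical models with hidden variables. *NeurIPS*, 2021.
- H. Shen and W. Liang. Efficient enumeration of all minimal separators in a graph. *Theoretical Computer Science* 180, 1997.
- J. Tian, A. Paz and J. Pearl. Finding minimal d-separators. Technical Report R-254, UCLA, 1998.
- A. Zellner. An efficient method of estimating seemingly unrelated regressions and tests for aggregation bias. *Journal of the American Statistical Association* 57, 1962.
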